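# Stable Reconstruction of Spherical Harmonic Expansions up to Doubly Exponential Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many uniformly random points on $\mathbb S^{d-1}$ are needed to reconstruct every degree-$q$ spherical harmonic expansion stably under worst-case noise. If $\beta$ is the dimension of the space of such expansions, then order $\beta\log\beta$ points are known to suffice. We show that for large $d$, uniformly in $q$, the correct number is the larger of a constant times $\beta$ and $(2/e)^d e^{\pm O(d^{1/3})}\beta\log\beta$, and we find the constant exactly. At any fixed oversampling ratio above one, the smallest eigenvalue of the sampling operator therefore obeys the Bai–Yin law up to degree $q=\exp((e/2)^{d+o(d)})$, and tends to zero beyond it. In contrast, the largest eigenvalue diverges as soon as $q$ is superpolynomial in $d$. The proof combines the sharp Sobolev inequalities on the sphere with a barrier argument for random vectors whose one-dimensional marginals may be very spiky.

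## 1 Introduction

Fitting a low-degree spherical harmonic expansion to scattered data is a basic way of learning a function on the sphere. Zandieh, Han and Avron [ZHA23] gave a least-squares algorithm for this task that uses uniformly random points and works in every dimension. Let $\mathcal H^{(q)}$ be the space of expansions of degree at most $q$ on $\mathbb S^{d-1}$, and let $\beta=\beta_{q,d}$ be its dimension. Their analysis shows that with $O(\beta\log\beta)$ points, the empirical norm approximates the $L^2$ norm on all of $\mathcal H^{(q)}$.

Stability depends only on the lower half of this approximation. For points $w_1,\dots,w_s$, define
$$\lambda_{\min}:=\min_{g\in\mathcal H^{(q)},\ \|g\|=1}\ \frac1s\sum_{j=1}^s g(w_j)^2,$$
where $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure. Define $\lambda_{\max}$ as the corresponding maximum. Least squares amplifies worst-case noise by the factor $\lambda_{\min}^{-1/2}$, and no method using the same points does better (Claim 1).

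In a fixed dimension, the logarithm has a geometric cause. With fewer points, the sample leaves an empty cap in which a polynomial can hide. It is not clear that this obstruction survives when $d$ grows, which raises the following question.

**Problem 1 (Informal Version of Problem 2).** *As a function of both the degree and the dimension, how many uniform samples make reconstruction stable? In particular, for which $(q,d)$ is the logarithmic factor needed?*

### 1.1 Our Main Results

The logarithm turns out to carry a coefficient that is exponentially small in $d$. In the next two statements, $\lambda\in(0,1)$ is fixed, $d\to\infty$, and $q\ge1$ is arbitrary.

**Theorem 1 (Informal Version of Theorem 9).** *With high probability $\lambda_{\min}\ge\lambda-o(1)$, provided that*
$$s\ \ge\ \max\Big\{\frac{\beta}{(1-\sqrt\lambda)^2},\ \Big(\frac2e\Big)^{d}e^{O(d^{1/3})}\,\beta\log\beta\Big\}.$$

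**Theorem 2 (Informal Version of Theorem 10).** *Both terms are necessary: the first up to a factor $1+o(1)$, and the second up to a factor $e^{O(d^{1/3})}$.*

Together they give a phase transition.

**Corollary 3 (Stability Threshold).** *Fix $\tau>1$, let $s=\lceil\tau\beta\rceil$, and let $d\to\infty$ with any $q=q(d)\ge1$. Then, in probability,*
$$\lambda_{\min}\to\begin{cases}(1-\tau^{-1/2})^2&\text{if }\ d^{-1/3}\big(\log\log\beta-d\log(e/2)\big)\to-\infty,\\[2pt] 0&\text{if }\ d^{-1/3}\big(\log\log\beta-d\log(e/2)\big)\to+\infty.\end{cases}$$

Since $q\le\beta\le(2q)^d$, the transition occurs at $q=\exp((e/2)^{d+o(d)})$. Equivalently, it occurs at $d\approx3.26\log\log\beta$. In higher dimensions, uniform points are as stable as a Gaussian design matrix of the same shape. A two-sided spectral approximation cannot establish this, because keeping $\lambda_{\max}$ bounded requires $\Omega(\beta\log q/\log d)$ samples (Theorem 13).

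The upper bound has three ingredients. First, a polynomial cannot concentrate on a set of measure much smaller than $(e/2)^d/\beta$. Second, for any bounded isotropic random vector, a weak non-concentration property of this kind implies the Bai–Yin lower bound, at the cost of logarithms of the dimension. Third, localizing to small caps reduces that dimension to $d^{O(d)}$, which makes the cost negligible.

### 1.2 Related Work

The bound $O(\beta\log\beta)$ comes from matrix concentration. It appears for general function spaces in [CDL13] and for the sphere in [ZHA23, FHJU24]. To our knowledge it is the best previous bound that holds for all $q$ and $d$. Empty regions are a known obstruction to stable random sampling [BG10], and [EG26] gives dimension-explicit constraints on the mass that a stable sampling measure must put on caps. Carefully selected and weighted points avoid the logarithm altogether [BSS12, CP19]. Our question concerns independent points.

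Lower-tail bounds under moment assumptions [SV13, Oli16], combined with hypercontractivity, show that $e^{O(q)}\beta$ samples suffice. This removes the logarithm for bounded $q$. The limit $(1-\tau^{-1/2})^2$ is due to Bai and Yin [BY93] for independent entries. Chafaï and Tikhomirov [CT18] extended it under a tail condition on all projections of large rank, which we do not assume. Marchenko–Pastur limits for the bulk of the spectrum are known for spherical harmonics of fixed degree [LY22, Mis22] and for trigonometric polynomials in many variables [NCV08]. The bulk does not detect our threshold (Lemma 11).

Our proofs build on several existing ideas. The non-concentration estimate is derived from the inequalities of Lieb and Beckner [Lie83, Bec93], and $e/2$ is also the constant in the entropic uncertainty principle [Bec75]. A related exponential gain for Nikolskii constants was found in [DGT19]. The barrier method comes from [BSS12, SV13], and the trace-exponential potential from [AW02]. Our localization is modeled on the IMS formula [Sim83].

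## 2 Mathematical Preliminaries

Throughout, $n:=d-1$ and logarithms are natural. Norms and inner products of functions refer to the uniform probability measure $\sigma$ on $\mathbb S^{d-1}$. The points $w_1,\dots,w_s$ are independent with law $\sigma$. We write
$$\|g\|_s^2:=\frac1s\sum_{j=1}^sg(w_j)^2,\qquad \Lambda_\tau:=(1-\tau^{-1/2})^2 .$$

The space $\mathcal H^{(q)}$ consists of the restrictions of polynomials of degree at most $q$. By the addition theorem [AH12], its reproducing kernel $\phi_w$ satisfies
$$\langle g,\phi_w\rangle=g(w)\ \text{ for } g\in\mathcal H^{(q)},\qquad \|\phi_w\|^2=\beta=\binom{q+n}{n}+\binom{q+n-1}{n}.\tag{1}$$
In particular $\|g\|_\infty^2\le\beta\|g\|^2$, and for $w\sim\sigma$ the vector $\phi_w$ has identity second moment. Standard binomial estimates give $\log\beta=O(\min(q,d)\log(q+d))$ and
$$(q/n)^n\le\beta\le 2e\,(eq/n)^n\qquad\text{for } q\ge d^2.\tag{2}$$

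Let $\mathrm{Cap}(z,\theta)$ be the open cap with center $z$ and angular radius $\theta$. The angle between $z$ and a uniform point has density $c_d\sin^{n-1}\theta$, where $1/\pi\le c_d\le n$. Hence
$$\frac{(\theta/2)^n}{2d}\le\sigma(\mathrm{Cap}(z,\theta))\le\theta^n\qquad\text{for }0<\theta\le1.\tag{3}$$
For $\theta\le1/2$, a maximal $2\theta$-separated set therefore yields at least $(2\theta)^{-n}$ disjoint caps of radius $\theta$.

### 2.1 Sharp Sobolev Inequalities

We use the following dual form of the sharp Hardy–Littlewood–Sobolev inequality.

**Theorem 4 ([Lie83, Bec93]).** *Let $2<p<\infty$ and $u=1-2/p$. If $g=\sum_\ell g_\ell$, where $g_\ell$ is a spherical harmonic of degree $\ell$ on $\mathbb S^n$, then*
$$\|g\|_{L^p(\sigma)}^2\le\sum_\ell\gamma_\ell\|g_\ell\|^2,\qquad\gamma_\ell:=\prod_{j=0}^{\ell-1}\frac{n+2j+un}{n+2j-un}.$$

## 3 Stable Reconstruction from Uniform Samples

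Suppose we observe $g(w_j)+e_j$, where $g\in\mathcal H^{(q)}$ and $\frac1s\sum_je_j^2\le1$. Both $g$ and the noise may depend on the points.

**Claim 1.** *The worst-case $L^2$ error of least squares is $\lambda_{\min}^{-1/2}$. No reconstruction map has a smaller worst-case error.*

*Proof.* Assume $\lambda_{\min}>0$, since otherwise every map has unbounded error. The least-squares solution $y$ is an orthogonal projection in the empirical norm. Thus $\|y-g\|_s\le1$, and so $\|y-g\|\le\lambda_{\min}^{-1/2}$. Conversely, take $g$ with $\|g\|_s=1$ and $\|g\|=\lambda_{\min}^{-1/2}$. The all-zero observations are consistent with both $g$ and $-g$. ∎

It follows that the algorithm of [ZHA23] satisfies
$$\|y-f\|\le(1+\lambda_{\min}^{-1/2})\min_{g\in\mathcal H^{(q)}}\|f-g\|_\infty$$
for all continuous $f$ simultaneously. Claim 1 also lets us state our question precisely.

**Problem 2.** *Given $\lambda\in(0,1)$, for which $s,q,d$ does $\lambda_{\min}\ge\lambda$ hold with high probability?*

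This is a different requirement from recovering one function that is fixed before the points are drawn, and our lower bounds concern only Problem 2.

### 3.1 Non-Concentration via Sharp Sobolev Inequalities

The leverage function bounds the height of a polynomial's peak. We also need to know the height below which most of its energy lies.

**Definition 5 (Spread Vectors).** *A random vector $X\in\mathbb R^D$ is $(B,M,\kappa)$-spread if $\mathbb E XX^\top=I$, $|X|^2\le B$ almost surely, and*
$$\mathbb E\big(\langle v,X\rangle^2-B/M\big)_+\le\kappa\quad\text{for every unit vector }v.$$

The orthogonal projection of a spread vector onto a subspace is spread in that subspace, with the same parameters.

**Lemma 6 (Spherical Harmonics Are Spread).** *For every $\kappa\in(0,1)$ there are $c,C>0$ such that, for $w\sim\sigma$, the vector $\phi_w$ is $(\beta,M,\kappa)$-spread with*

1. *$M=c\,d\,e^{\min(q,d)/50}$, for all $q\ge1$;*
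2. *$M=(e/2)^de^{-Cd^{1/3}}$, for all $q\ge d^2$.*

*Proof.* Put $m=\min(q,n)$ and $u=\frac12m^{-1/3}$, and define $p$ by $u=1-2/p$. Let $L=(\gamma_q/\kappa)^{1/u}$. For a unit vector $g\in\mathcal H^{(q)}$, Theorem 4 gives
$$\mathbb E(g^2-L)_+\le\frac{\mathbb E|g|^p}{L^{p/2-1}}\le\frac{\gamma_q^{p/2}}{L^{up/2}}=\kappa^{p/2}\le\kappa .$$
So every $M\le\beta/L$ is admissible, and it remains to estimate this ratio.

Let $a_j=n/(n+2j)$. We have $\log\frac{1+x}{1-x}\le2x+x^3$ on $[0,\frac12]$, and $\sum_{j<q}a_j^3\le2m$. Therefore
$$\log L\le2\sum_{j=0}^{q-1}a_j+2mu^2+\frac{\log(1/\kappa)}u\le2\sum_{j=1}^qa_j+O_\kappa(m^{1/3}).$$
By (1), $\beta\ge\prod_{j=1}^q(1+n/j)$. Consequently
$$\log\frac\beta L\ge\sum_{j=1}^qF(n/j)-O_\kappa(m^{1/3}),\qquad F(x):=\log(1+x)-\frac{2x}{2+x}.$$

Since $F(0)=0$ and $F'(x)=x^2/((1+x)(2+x)^2)$, the function $F$ is increasing and $0\le F(x)\le x^3/12$. The sum is at least
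$$F(n)+(m-1)F(1)\ge\log d-2+(m-1)/40,$$
which proves the first assertion.

For the second, the sum is at least $\int_1^qF(n/t)\,dt$, and
$$\int_0^\infty F(n/t)\,dt=n\Big[(1+x)\log(1+x)-x\log x-\log(1+2x)\Big]_0^\infty=n\log\frac e2 .$$
The range $t<1$ contributes at most $1+\log d$. The range $t>q$ contributes at most $n^3/(24q^2)\le1$. ∎

### 3.2 Smallest Eigenvalue via a Matrix Barrier

The next theorem is not specific to the sphere. It allows the squared marginals of $X$ to carry their mass at heights within a polylogarithmic factor of the maximum $B$.

**Theorem 7 (Bai–Yin Bound for Spread Vectors).** *For every $\tau>1$ and $\epsilon\in(0,1)$ there are $\kappa,c,C>0$ with the following property. Let $X\in\mathbb R^D$ be $(B,M,\kappa)$-spread with $M\ge C\log^4(2D)$. If $X_1,\dots,X_s$ are independent copies of $X$ and $s\ge\tau B$, then*
$$\frac1s\sum_{j=1}^sX_jX_j^\top\succeq(\Lambda_\tau-\epsilon)I\quad\text{with probability at least}\quad1-\exp\Big(-\frac{c\,sM}{B\log^2(2D)}\Big).$$

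The proof is in Appendix A. It adds the samples one at a time, rejects those on which the current resolvent is large, and advances a matrix-valued barrier only in the directions being accepted. A sample can only decrease the resolvent, so unusually large jumps do no harm. A supermartingale bound then shows that any fixed vector would be rejected for only a small fraction of the time.

### 3.3 Localization and the Sample Complexity Bound

Applied with $D=\beta$, Theorem 7 loses powers of $\log\beta$ and would give the wrong base in place of $e/2$. The following lemma, proved in Appendix B, removes this loss.

**Lemma 8 (Localization).** *Let $d$ be large and $q>e^d$. There is $q'\ge q$ with $\beta':=\beta_{q',d}\le e^{1/d}\beta$ such that the following holds. For each $z\in\mathbb S^{d-1}$ there are a polynomial $\psi_z$ of degree at most $q'-q$ and a subspace $W_z\subseteq\mathcal H^{(q')}$ of dimension $d^{O(d)}$, with orthogonal projection $\Pi_z$, satisfying*
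$$\int\psi_z(w)^2\,d\sigma(z)=\int\psi_z(w)^2\,d\sigma(w)=1$$
*and, for every $g\in\mathcal H^{(q)}$,*
$$\int\|(I-\Pi_z)(g\psi_z)\|^2\,d\sigma(z)\le2e^{-d^2}\|g\|^2 .$$

**Theorem 9 (Stable Reconstruction).** *For every $\tau>1$ and $\epsilon\in(0,1)$ there are $C,d_0$ such that the following holds for all $d\ge d_0$ and $q\ge1$. If*
$$s\ge\max\big\{\tau\beta,\ (2/e)^de^{Cd^{1/3}}\beta\log\beta\big\},$$
*then $\lambda_{\min}\ge\Lambda_\tau-\epsilon$ with probability at least $1-1/\beta$.*

*Proof.* We may assume $\epsilon<\Lambda_\tau$.

Suppose first that $q\le e^d$. For large $d$, Lemma 6 provides $M\ge\log^5(2\beta)$, by its first part if $q<d^2$ and by its second part otherwise. Theorem 7 with $D=B=\beta$ gives the result.

Now let $q>e^d$ and use Lemma 8. Choose $\tau'\in(1,\tau)$ with $\Lambda_{\tau'}\ge\Lambda_\tau-\epsilon/3$. Then $s\ge\tau'\beta'$ for large $d$. Put $\lambda=\Lambda_\tau-2\epsilon/3$, and call $z$ *good* if $\|h\|_s^2\ge\lambda\|h\|^2$ for all $h\in W_z$.

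Apply Theorem 7, with parameters $\tau'$ and $\epsilon/3$, to the reproducing kernel of $\mathcal H^{(q')}$ projected onto $W_z$. Here $B=\beta'$ and $\log(2D)=O(d\log d)$, and Lemma 6 gives $M=(e/2)^de^{-O(d^{1/3})}$. If $C$ is large enough, each fixed $z$ is good with probability at least $1-\beta^{-4}$. By Markov's inequality, with probability at least $1-\beta^{-2}$,
$$\sigma\{z:z\text{ is not good}\}\le\beta^{-2}.\tag{4}$$

We also need a crude upper bound. By the matrix Chernoff inequality [Tro12], for $t\ge e$ the largest eigenvalue of the empirical form on $\mathcal H^{(q')}$ exceeds $t$ with probability at most $\beta'(e/t)^{ts/\beta'}$. For $t=e^d$ we have $ts/\beta'\ge2^{d-1}\log\beta$. So with probability at least $1-\beta^{-2}$,
$$\|h\|_s^2\le e^d\|h\|^2\quad\text{for all }h\in\mathcal H^{(q')}.\tag{5}$$

Assume (4) and (5). Take a unit vector $g\in\mathcal H^{(q)}$ and put $g_z=g\psi_z$. Then
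$$\int\|g_z\|^2d\sigma(z)=1,\qquad\int\|g_z\|_s^2\,d\sigma(z)=\|g\|_s^2,\qquad\|g_z\|^2\le\|g\|_\infty^2\le\beta.$$
The triangle inequality now gives
$$\begin{aligned}\|g\|_s&\ge\Big(\int\|\Pi_zg_z\|_s^2\,d\sigma(z)\Big)^{1/2}-\Big(\int\|(I-\Pi_z)g_z\|_s^2\,d\sigma(z)\Big)^{1/2}\\&\ge\sqrt{\lambda\,(1-2e^{-d^2}-\beta^{-1})}-\sqrt{2e^{d-d^2}}.\end{aligned}$$
For large $d$ the right side is at least $\sqrt{\Lambda_\tau-\epsilon}$. ∎

## 4 Lower Bounds on the Number of Samples

We now show that each of the two terms in Theorem 9 is necessary.

**Theorem 10 (Lower Bound).** *For every $\tau>1$ and $\epsilon\in(0,1)$ there are $C,d_0$ such that, for all $d\ge d_0$ and $q\ge1$:*

1. *if $s\le\tau\beta$, then $\lambda_{\min}\le\Lambda_\tau+\epsilon$ with probability at least $1-\epsilon$;*
2. *if $s\le(2/e)^de^{-Cd^{1/3}}\beta\log\beta$, then $\lambda_{\min}\le\epsilon$ with probability at least $1-\epsilon$.*

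The proof uses two lemmas from Appendix C. The first describes the bulk of the spectrum. The second shows that the base $e/2$ in Lemma 6 is attained by caps.

**Lemma 11 (Marchenko–Pastur Law in Every Degree).** *Let $d\to\infty$ with any $q=q(d)\ge1$, and let $s/\beta\to T\in[1,\infty)$. The empirical spectral distribution of $\beta^{-1}\sum_j\phi_{w_j}\otimes\phi_{w_j}$ on $\mathcal H^{(q)}$ converges in probability to the Marchenko–Pastur law with support $[(\sqrt T-1)^2,(\sqrt T+1)^2]$.*

**Lemma 12 (Hiding a Polynomial in a Cap).** *For every $\delta>0$ there is $A$ such that the following holds for large $d$ and $q\ge d^2$. Put $\theta_0=(1+Ad^{-2/3})\,d/(2q)$. For every $z$, some unit vector $g\in\mathcal H^{(q)}$ satisfies $\int_{\mathrm{Cap}(z,\theta_0)^c}g^2\,d\sigma\le\delta$.*

*Proof of Theorem 10.* If $s<\beta$ then $\lambda_{\min}=0$, so assume $s\ge\beta$.

A sequence of counterexamples to the first assertion with $d\to\infty$ would have a subsequence along which $s/\beta\to T\in[1,\tau]$. Lemma 11 then gives $\lambda_{\min}\le\Lambda_T+\epsilon\le\Lambda_\tau+\epsilon$ with probability tending to one, a contradiction.

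In the second assertion, $s\ge\beta$ forces $\log\beta\ge(e/2)^d$, so $q\ge d^2$ for large $d$. Apply Lemma 12 with $\delta=\epsilon^2/8$, and let $v$ be the measure of a cap of radius $\theta_0$. By (2) and (3),
$$\beta v\le2e^2(e/2)^ne^{Ad^{1/3}}.$$
For $C$ large enough, the hypothesis therefore gives $sv\le\frac18\log\beta$.

Fix a family of at least $(2\theta_0)^{-n}\ge\sqrt\beta$ disjoint caps of radius $\theta_0$, and let $Z$ count those containing no sample. Then
$$\mathbb EZ\ge\sqrt\beta\,e^{-2sv}\ge\beta^{1/4}.$$
Since $(1-2v)^s\le(1-v)^{2s}$, we have $\operatorname{Var}Z\le\mathbb EZ$. Thus $Z\ge\frac12\mathbb EZ$ with probability at least $1-4\beta^{-1/4}$.

Let $g_i$ be the polynomial given by Lemma 12 for the $i$-th cap. Conditioned on this cap being empty, the samples are uniform on its complement, so the conditional mean of $\|g_i\|_s^2$ is at most $2\delta$. Let $Z'$ count the empty caps with $\|g_i\|_s^2>\epsilon$. By Markov's inequality, $\mathbb EZ'\le(2\delta/\epsilon)\mathbb EZ$. Hence $Z'<\frac12\mathbb EZ$ with probability at least $1-\epsilon/2$.

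When both events occur, $Z'<Z$, so some $g_i$ has $\|g_i\|_s^2\le\epsilon$. ∎

Corollary 3 follows by applying Theorems 9 and 10 with each fixed $\epsilon$.

The largest eigenvalue is sensitive to clusters of points, and these appear at much lower degree than large empty caps. We prove the following lower bound in Appendix C. We do not claim a matching upper bound.

**Theorem 13 (Lower Bound for Two-Sided Approximation).** *Fix $R\ge1$. If $d\to\infty$ and*
$$\beta\le s\le\frac{\beta\log q}{40R\log d},$$
*then $\lambda_{\max}\ge R$ with probability tending to one.*

## A Bai–Yin Bound for Spread Vectors

This appendix proves Theorem 7. We first treat the case $T:=s/B\in[\tau,4\tau]$ and remove this restriction at the end.

**Parameters.** Let $\eta>0$ be sufficiently small in terms of $\tau$ and $\epsilon$, and take $\kappa=\eta$. Set
$$z=\sqrt T-1,\qquad H=\frac1z+\eta,\qquad b=\frac1{1+H},$$
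$$K=\frac H{\eta^2},\qquad\theta=\frac\eta K,\qquad\Gamma=H+\frac{1+\log D}\theta .$$
We may assume $4\eta\le b$ and $\eta\le\epsilon/20$. Note that $\theta\le1$ and $K/\eta\le\Gamma=O_{\tau,\epsilon}(\log 2D)$.

The spread condition gives $1-B/M\le\kappa$, so $B\ge M/2$. By choosing $C$ large, we may thus assume
$$B\ge40\tau\Gamma^4/\eta.\tag{6}$$

Put $y_t=X_{t+1}/\sqrt B$ for $0\le t<s$, and let $y$ be an independent copy. Then $|y|\le1$ and $\mathbb Eyy^\top=I/B$. Diagonalizing $S$ and using the subadditivity of $(\cdot)_+$, we obtain
$$\mathbb E\Big(y^\top Sy-\frac{\operatorname{tr}S}M\Big)_+\le\frac{\eta\operatorname{tr}S}B\qquad\text{for every }S\succeq0.\tag{7}$$

**The Process.** Start from $A_0=zI$. Given $A_t\succ0$, let $G_t=A_t^{-1}$. Stop if $t=s$ or $\|G_t\|>\Gamma$. Otherwise define
$$\mathcal A_t=\{x:\ x^\top G_tx\le H,\ |G_tx|^2\le K\},\qquad C_t=\mathbb E_y\big[yy^\top\mathbf 1_{\mathcal A_t}(y)\big],\qquad E_t=\frac{7\eta}BI-bC_t,$$
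and update
$$A_{t+1}=A_t+\omega_ty_ty_t^\top+E_t,\qquad\omega_t=\begin{cases}b/(1-b\,y_t^\top G_ty_t)&\text{if }y_t\in\mathcal A_t,\\0&\text{otherwise.}\end{cases}$$
We have $0\le\omega_t\le b/(1-bH)=1$. Also $\|E_t\|\le1/B\le1/(2\Gamma)$, so $A_{t+1}\succeq I/(2\Gamma)$ and the process is well defined.

**One Step of the Resolvent.** Abbreviate $G=G_t$ and $E=E_t$. Let $u=\mathbf 1_{\mathcal A_t}(y_t)\,Gy_t$, so that $|u|^2\le K$. By the Sherman–Morrison formula and the choice of $\omega_t$,
$$G':=(A_t+\omega_ty_ty_t^\top)^{-1}=G-b\,uu^\top .$$
The resolvent identity gives
$$\|G_{t+1}-(G'-G'EG')\|\le2\Gamma^3/B^2.$$
With $a=GEu$,
$$-G'EG'=-GEG+b(ua^\top+au^\top)-b^2(u^\top Eu)\,uu^\top .$$
Here $ua^\top+au^\top\preceq\eta uu^\top+\eta^{-1}aa^\top$. Moreover $\eta^{-1}|a|^2\le\Gamma^3/B^2$ and $|u^\top Eu|\le K/B\le\eta$. Therefore
$$G_{t+1}\preceq G+Y+\frac{3\Gamma^3}{B^2}I,\qquad Y:=-(b-2\eta)uu^\top-GEG.\tag{8}$$

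**Two Potentials.** We follow two kinds of potential $\Phi$. Each is monotone in the semidefinite order and comes with a matrix $Q_t\succeq0$ of trace at most one:

- for a fixed $x$ with $|x|\le1$, take $\Phi(G)=x^\top Gx$ and $Q_t=xx^\top$;
- take $\Phi(G)=\theta^{-1}\log\operatorname{tr}e^{\theta G}$ and $Q_t=e^{\theta G_t}/\operatorname{tr}e^{\theta G_t}$.

In both cases,
$$\Phi(G+Y)-\Phi(G)\le\operatorname{tr}Q_t(Y+\theta Y^2).$$
This is immediate for the first potential. For the second, note that $\theta\|Y\|\le\eta+\Gamma^2/B\le1$, and combine the Golden–Thompson inequality with $e^{\theta Y}\preceq I+\theta Y+\theta^2Y^2$. We also have
$$\theta Y^2\preceq2\eta\,uu^\top+\frac{2\Gamma^4}{B^2}I.$$

Define
$$S_t=G_tQ_tG_t,\qquad\nu_t=\operatorname{tr}S_t\le\Gamma^2,\qquad\xi_t=u^\top Q_tu=\mathbf 1_{\mathcal A_t}(y_t)\,y_t^\top S_ty_t.$$
Write $\mathbb E_t$ for expectation conditioned on $y_0,\dots,y_{t-1}$. Then $\mathbb E_t\xi_t=\operatorname{tr}(S_tC_t)\le\nu_t/B$. Combining these bounds with (8),
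$$\Phi(G_{t+1})-\Phi(G_t)\le-(b-4\eta)\xi_t+b\,\mathbb E_t\xi_t-\frac{7\eta\nu_t}B+\frac{5\Gamma^4}{B^2}.$$

Since $\xi_t$ enters with a negative sign, we may truncate it. Let $\zeta_t=(b-4\eta)\min(\xi_t,\Gamma^2/M)$. By (7), $b\,\mathbb E_t\xi_t\le\mathbb E_t\zeta_t+5\eta\nu_t/B$. Hence
$$\Phi(G_{t+1})-\Phi(G_t)+\frac{\eta\nu_t}B\le Z_t+\frac{5\Gamma^4}{B^2},\qquad Z_t:=\mathbb E_t\zeta_t-\zeta_t-\frac{\eta\nu_t}B.\tag{9}$$

**A Supermartingale Bound.** Let $\mu=\eta M/\Gamma^2$. Since $\zeta_t\ge0$ and $\mathbb E_t\zeta_t^2\le\Gamma^2\nu_t/(MB)$,
$$\mathbb E_te^{\mu(\mathbb E_t\zeta_t-\zeta_t)}\le e^{\mu^2\mathbb E_t\zeta_t^2/2}\le e^{\mu\eta\nu_t/B}.$$
So the stopped process $\exp(\mu\sum_{i<t}Z_i)$ is a supermartingale. By the maximal inequality, the sums $\sum_{i<t}Z_i$ never exceed $\eta/2$, except with probability at most
$$p:=\exp\big(-\eta^2M/(2\Gamma^2)\big).$$
By (6), $5s\Gamma^4/B^2\le\eta/2$. Summing (9), we find that for each potential separately, with probability at least $1-p$,
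$$\Phi(G_t)+\frac\eta B\sum_{i<t}\nu_i\le\Phi(G_0)+\eta\quad\text{for all $t$ up to and including the stopping time.}\tag{10}$$

**Bounding the Rejected Directions.** Suppose (10) holds for the second potential. Then
$$\|G_t\|\le\Phi(G_t)\le H+\theta^{-1}\log D<\Gamma$$
throughout, so the process runs until time $s$.

Next suppose (10) holds for the first potential with a given $x$. Then $x^\top G_tx\le H$ at all times, and $\sum_{t<s}|G_tx|^2\le BH/\eta$. Thus $x\notin\mathcal A_t$ for at most $BH/(\eta K)=\eta B$ values of $t<s$.

Let $\mathcal N$ be the random set of those $x$ in the unit ball for which (10) fails. By Fubini's theorem, $\mathbb E_y[|y|^2\mathbf 1_{\mathcal N}(y)]$ has expectation at most $pD/B$. It is therefore at most $\eta/B$, except with probability $pD/\eta$. Outside the exceptional events,
$$TI-\sum_{t<s}C_t=\mathbb E_y\big[yy^\top\cdot\#\{t<s:y\notin\mathcal A_t\}\big]\preceq\eta B\cdot\frac IB+s\cdot\frac\eta BI\preceq2\eta TI .$$
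Since $A_s\succ0$ and $\omega_t\le1$, it follows that
$$\sum_{t<s}y_ty_t^\top\succeq(bT-z-9\eta T)I.$$
Finally, $b\ge\frac z{1+z}-\eta$ and $\frac{Tz}{1+z}-z=z^2=T\Lambda_T$. Dividing by $T$ gives
$$\frac1s\sum_jX_jX_j^\top\succeq(\Lambda_T-10\eta)I\succeq(\Lambda_\tau-\epsilon/2)I.$$
The failure probability is at most $p(1+D/\eta)$. Because $M\ge C\log^4(2D)$, this is at most $p_1:=\exp(-c_1M/\log^2(2D))$ for some $c_1=c_1(\tau,\epsilon)>0$.

**Larger Sample Sizes.** For general $s\ge\tau B$, split the samples into $k\ge s/(4\tau B)$ blocks with sizes between $\lceil\tau B\rceil$ and $2\lceil\tau B\rceil$. The case just proved applies independently to each block. The probability that at least $\epsilon k/4$ blocks fail is at most $2^kp_1^{\epsilon k/4}$, which is at most $p_1^{\epsilon k/8}$ when $C$ is large.

If fewer blocks fail, the successful ones contain at least a $1-\epsilon/2$ fraction of the samples. The overall average is then at least $(\Lambda_\tau-\epsilon)I$. ∎

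## B Localization to Small Caps

*Proof of Lemma 8.* Let $N=\lfloor q/d^4\rfloor$ and $q'=q+d^2N$. By (1), $\beta'/\beta\le(q'/q)^n\le e^{1/d}$.

The normalized Fejér kernel
$$F_N(\theta)=\Big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Big)^2$$
is a convex combination of the functions $\cos k\theta$ with $0\le k<N$. It is therefore a polynomial of degree less than $N$ in $\cos\theta$. On $(0,\pi]$ it satisfies
$$1-N^2\theta^2/2\le F_N(\theta)\le(\pi/(N\theta))^2.$$
Let $\psi_z(w)$ be $F_N(\angle(z,w))^{d^2}$, normalized to have unit norm. Its degree is at most $q'-q$. It is symmetric in $z$ and $w$, so both normalizations in the lemma hold.

Put $\rho=2\pi/N$. For $\theta\le1/(Nd)$ we have $F_N^{2d^2}\ge1/4$. By (3), the integral of $F_N^{2d^2}$ over the sphere is thus at least $(2Nd)^{-n}/(8d)$. Its integral outside $\mathrm{Cap}(z,\rho)$ is at most
$$\int_\rho^\infty\Big(\frac\pi{N\theta}\Big)^{4d^2}n\theta^{n-1}\,d\theta\le16^{-d^2}\rho^n .$$
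Hence, for large $d$,
$$\int_{\mathrm{Cap}(z,\rho)^c}\psi_z^2\,d\sigma\le8d\,(4\pi d)^n\,16^{-d^2}\le e^{-d^2}.\tag{11}$$

Let $T_z$ be the operator on $\mathcal H^{(q')}$ with quadratic form $\int_{\mathrm{Cap}(z,\rho)}h^2\,d\sigma$. Then $0\preceq T_z\preceq I$, and by (1)–(3),
$$\operatorname{tr}T_z=\beta'\sigma(\mathrm{Cap}(z,\rho))\le d^{O(d)}.$$
Let $W_z$ be the span of its eigenvectors with eigenvalue at least $1/2$. Then $\dim W_z\le2\operatorname{tr}T_z$ and $I-\Pi_z\preceq2(I-T_z)$. Consequently
$$\int\|(I-\Pi_z)(g\psi_z)\|^2d\sigma(z)\le2\iint_{\angle(z,w)\ge\rho}g(w)^2\psi_z(w)^2\,d\sigma(w)\,d\sigma(z)\le2e^{-d^2}\|g\|^2,$$
where the last step uses (11) and the symmetry of $\psi$. ∎

## C Lower Bounds: Remaining Proofs

*Proof of Lemma 11.* Work in orthonormal coordinates on $\mathcal H^{(q)}$. Put $y_j=\phi_{w_j}/\sqrt\beta$ and $A=\sum_jy_jy_j^\top$. For a unit vector $v$ we have $\langle v,y_j\rangle^2\le1$, so Lemma 6 gives
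$$\mathbb E\langle v,y_j\rangle^4\le(1/M+\kappa)/\beta.$$
For each fixed $\kappa$ we have $M\to\infty$. Hence $\sup_v\mathbb E\langle v,y_j\rangle^4=o(1/\beta)$.

Fix $z>0$. Let $G=(A+zI)^{-1}$, and let $G_j$ be the same matrix with the $j$-th sample omitted. For a fixed $x=\phi_w/\sqrt\beta$, the Sherman–Morrison formula gives
$$0\le x^\top(G_j-G)x\le\langle G_jx,y_j\rangle^2.$$
By the Efron–Stein inequality, $\operatorname{Var}(x^\top Gx)\le sz^{-4}\,o(1/\beta)=o(1)$. By rotation invariance, $\mathbb E\,x^\top Gx$ does not depend on $w$. Averaging over $w$ shows that it equals $m:=\mathbb E\operatorname{tr}G/\beta$.

The same reasoning applies to $G_j$, and $|\operatorname{tr}G_j-\operatorname{tr}G|\le1/z$. Thus $h_j:=y_j^\top G_jy_j$ satisfies $\mathbb E(h_j-m)^2=o(1)$. Taking expectations in the identity
$$\beta-z\operatorname{tr}G=\sum_j\frac{h_j}{1+h_j}$$
yields
$$1-zm=\frac{Tm}{1+m}+o(1).$$
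The limiting equation has a unique nonnegative solution, namely $\int(t+z)^{-1}$ against the stated Marchenko–Pastur law. As this holds for every $z>0$, the expected spectral distribution converges to that law.

By interlacing, replacing one sample changes the fraction of eigenvalues below any given level by at most $1/\beta$. That fraction therefore has variance $O(s/\beta^2)=o(1)$, which gives convergence in probability. ∎

*Proof of Lemma 12.* Let $r=(d-2)/2$ and $\mathcal L=-\Delta_{\mathbb S^{d-1}}+r^2$. The operator $\mathcal L$ acts on harmonics of degree $\ell$ as multiplication by $(\ell+r)^2$. If $\theta$ denotes the angle to $z$ and $f=u(\theta)\sin^{-r}\theta$, then
$$\|f\|^2=c_d\int_0^\pi u^2\,d\theta,\qquad\mathcal Lf=\Big(-u''+\frac{r(r-1)}{\sin^2\theta}\,u\Big)\sin^{-r}\theta .$$

Let $u$ be a fixed smooth bump, rescaled to have support in $[(1-d^{-2/3})\theta_0,\theta_0]$ and normalized so that $\|f\|=1$. Put
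$$\mu=\frac{d^2}{4\theta_0^2}=\frac{q^2}{(1+Ad^{-2/3})^2}.$$
For large $d$ we have $\theta_0\le1/d$. Hence $r(r-1)/\sin^2\theta=\mu(1+O(d^{-2/3}))$ on the support of $u$. Moreover,
$$\|u''\|_2/\|u\|_2=O(d^{4/3}/\theta_0^2)=O(\mu d^{-2/3}).$$
Thus $\|(\mathcal L-\mu)f\|\le C_0\,\mu d^{-2/3}$ for an absolute constant $C_0$.

For $\ell>q$ we have $(\ell+r)^2-\mu\ge q^2-\mu\ge2A\mu d^{-2/3}$. So the projection $f^{(q)}$ of $f$ onto $\mathcal H^{(q)}$ satisfies $\|f-f^{(q)}\|\le C_0/(2A)$. Since $f$ vanishes outside the cap, $g=f^{(q)}/\|f^{(q)}\|$ has the required property when $A$ is large enough. ∎

*Proof of Theorem 13.* The hypothesis forces $q\ge d^{40}$. Let $k=\lceil4Rs/\beta\rceil\le5Rs/\beta$, and let $v$ be the measure of a cap of radius $1/q$. By (2) and (3), for large $d$,
$$\frac{(2n)^{-n}}{2d}\le\beta v\le1.$$
A given cap of this radius contains at least $k$ samples with probability at least
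$$\binom skv^k(1-v)^s\ge\Big(\frac{sv}k\Big)^ke^{-2sv}\ge\Big(\frac{\beta v}{5eR}\Big)^k\ge d^{-2dk}\ge q^{-d/4}.$$

There are at least $(q/2)^n$ disjoint caps of radius $1/q$, so the expected number containing at least $k$ samples tends to infinity. These events are pairwise negatively correlated, because multinomial counts are negatively associated [JP83]. By Chebyshev's inequality, with probability tending to one some $\mathrm{Cap}(z,1/q)$ contains at least $k$ samples.

Take the unit vector $g=\phi_z/\sqrt\beta$. On each great circle through $z$, it is a trigonometric polynomial of degree at most $q$ whose maximum modulus $\sqrt\beta$ is attained at $z$. Bernstein's inequality bounds its second derivative by $q^2\sqrt\beta$, so $g\ge\sqrt\beta/2$ on the cap. Therefore $\|g\|_s^2\ge k\beta/(4s)\ge R$. ∎
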